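# PAC Bounds for Co-training with More Labels than Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-training bound of Dasgupta, Littman and McAllester applies only after each of the $k$ labels has been predicted many times, whereas Occam's razor for labeled data does not depend on $k$ at all. We ask what the number of labels really costs when the data are unlabeled, and give matching upper and lower bounds. If one of $N$ candidate pairs of rules is correct, the optimal error from $m$ unlabeled examples is of order $\min\{m,N,\beta+\sqrt{k\beta}\}/m$, where $\beta=\ln(2+N^2/k)$. Thus the classes can be learned when almost none of them occurs in the sample, but for unbounded $k$ the $\ln N$ of Occam's razor becomes $N$. If the best pair has a small constant error rate, the dependence on $k$ rises from $\sqrt k$ to $k/\ln k$.

## 1 Introduction

This paper concerns the amount of unlabeled data that co-training needs when there are many labels. In the model of Blum and Mitchell (1998), an instance has two views $x_1$ and $x_2$ that are independent given its label $y$. The learner looks for a rule $h_1$ on the first view and a rule $h_2$ on the second that agree. In a standard example, $x_1$ is a noun phrase, $x_2$ is its context, and $y$ is one of a few types such as person or location (Collins and Singer, 1999). Suppose instead that $y$ is the particular person or place referred to. Most labels then never occur in the sample. Can one still learn which instances share a label?

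Rules can go wrong by *splitting* a class among several names or by *merging* several classes under one name. Splitting shows up as disagreement, but merging does not. With two labels, merging is excluded by requiring the rules to be far from constant (Abney, 2002; Balcan and Blum, 2010). Dasgupta, Littman and McAllester (2001) exclude it for $k$ labels by counting: if the rules agree reliably on each of $k$ names, no two classes can share a name. Their theorem needs every name to be predicted more than $|h_1|+|h_2|$ times, where $|\cdot|$ is bit length. It therefore says nothing with fewer than $k(|h_1|+|h_2|)$ examples, and a single rare class can make it vacuous. With labeled data, a sample proportional to the bit length suffices for any $k$ (Blumer et al., 1987).

The same model underlies much of the theory of contrastive learning (Arora et al., 2019; Awasthi, Dikkala and Kamath, 2022), where merging is discouraged by random negative examples. This signal is weak when $k$ is large. Merging $k$ equally likely classes two by two gives error $1/2$, yet affects only a $1/k$ fraction of the negatives. Alon et al. (2024) give nearly tight sample bounds for contrastive learning from labeled comparisons. McAllester and Stratos (2020) use a birthday argument to show that $m$ examples cannot certify mutual information much above $2\ln m$. None of these results determines how many unlabeled examples are needed to recover the classes.

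Here we obtain sharp bounds by letting the candidate rules expose one another's merges. If a pair that rarely disagrees separates two examples to which $h_1$ gives the same name, that is evidence against $h_1$. The evidence appears long before every class has been seen.

Several of our tools come from distribution testing, where a gap between $\sqrt k$ and $k/\ln k$ is familiar (Valiant and Valiant, 2011; Canonne et al., 2022). We count collisions and hide light elements among heavy ones as in Batu et al. (2000). We use an alternating estimator in the spirit of Orlitsky, Suresh and Wu (2016), and Chebyshev moment matching as in Wu and Yang (2019). Our penalized comparisons follow the pattern of Goldenshluger and Lepski (2011).

## 2 The Main Results

Throughout, $x_1$ and $x_2$ are independent given $y$, and $y$ takes at most $k$ values. Nothing is assumed about the label frequencies. The learner may be randomized and sees $m$ independent draws of $\langle x_1,x_2\rangle$.

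A *rule* is a function on one view taking finitely many values in a countably infinite set of *names*. Unlabeled data can determine the classes only up to renaming, so for a pair of rules $h=(h_1,h_2)$ we define

$$\mathrm{err}(h)=\min_\sigma P\big(h_1\ne\sigma(y)\ \text{ or }\ h_2\ne\sigma(y)\big),$$

where $\sigma$ ranges over one-to-one maps from labels to names. Partial rules are covered by reserving a different name for "no opinion" in each view, so that abstentions count as errors.

Let $\mathcal H$ be a countable set of pairs with lengths satisfying the Kraft inequality $\sum_h2^{-|h|}\le1$. For instance, $|h|$ may be $|h_1|+|h_2|$ in a prefix-free code. Call a label *rare* if its probability is below $4/m$. Constants in asymptotic notation are absolute unless stated otherwise.

**Theorem 1** *For each $L\ge1$ there is a procedure selecting $\hat h\in\mathcal H$ from the unlabeled sample such that, for every $c\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

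$$\mathrm{err}(\hat h)=O\left(\alpha+\sqrt{\frac{\kappa\,\alpha}{Lm}}\right),\qquad \alpha=\mathrm{err}(c)+e^{2L}\,\frac{|c|+\ln(2/\delta)}{m}.$$

*Here $\kappa\le k$ is the smaller of the number of rare labels and the number of values of $c_1$. The procedure is not told $k$, $\delta$ or $\mathrm{err}(c)$.*

Consider decision lists, the rules used by Dasgupta et al. Each entry of a list costs at least one bit and adds at most one name, so $\kappa\le|c|+1$. With $L=1$ the bound becomes $O(\mathrm{err}(c)+(|c|+\ln(2/\delta))/m)$, which is the Occam bound for labeled data. Unlike their bound, ours is a comparison with the best candidate and cannot be evaluated from the sample.

Rules such as hash codes can have many more names than bits, and then the square-root term matters. To measure it, fix a set of at most $N$ pairs and promise the learner that one of them has error at most $\eta$. Let $R(m,k,N,\eta)$ be the minimax expected error under this promise, maximized over the set of pairs. The learner may output any pair of rules. Define $R_{\rm sel}$ in the same way for learners that must select a member of the set. We assume $k,N\ge2$.

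**Theorem 2** *With $\alpha=\eta+(\ln N)/m$,*

$$R_{\rm sel}(m,k,N,\eta)=\Theta\left(\min\left\{1,\ \alpha+\sqrt{\frac{k\,\alpha}{m\ln(2+\eta m/\ln N)}}\right\}\right).$$

So Theorem 1 is optimal for selection at all parameter values. A learner that combines candidates can sometimes do much better.

**Theorem 3** *With $\beta=\ln(2+N^2/k)$,*

$$R(m,k,N,0)=\Theta\left(\frac{\min\{m,\ N,\ \beta+\sqrt{k\beta}\}}{m}\right).$$

There are three regimes. For $k\le\ln N$ we have the supervised rate $(\ln N)/m$. For $\ln N\le k\le N^2$ the rate is $\sqrt{k\beta}/m$. For $k\ge N^2$ it is $N/m$, so the sample size needed is exponential in the bit length of the rules.

Noise makes the dependence on $k$ nearly linear, even for learners that combine candidates.

**Theorem 4** *For every sufficiently large constant $C$ there are $N_0$ and $\eta_0>0$ such that, for $N\ge N_0$ and $0<\eta\le\eta_0$, the least $m$ with $R(m,k,N,\eta)\le C\eta$ is*

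$$\Theta\left(\frac1\eta\left(\ln N+\frac{k}{\ln(2+k/\ln N)}\right)\right),$$

*with constants depending only on $C$.*

For example, take $N=k$ and a small constant target error. Then $O(\ln k)$ correctly named examples suffice. The number of unlabeled examples needed is of order $\sqrt{k\ln k}$ without noise and $k/\ln k$ with a small constant noise rate.

## 3 The Analysis

Write $d(h)=P(h_1\ne h_2)$. For discrete random variables $U$ and $V$, let $\mathrm{miss}(V\mid U)=\min_F P(V\ne F(U))$. Composing predictors gives

$$\mathrm{miss}(W\mid U)\le\mathrm{miss}(W\mid V)+\mathrm{miss}(V\mid U).\tag{1}$$

Splitting is measured by $\mathrm{miss}(h_1\mid y)$ and merging by $\mathrm{miss}(y\mid h_1)$. The first inequality below is the usual agreement argument.

**Lemma 5** *Every pair satisfies $\mathrm{miss}(h_1\mid y)\le d(h)\le\mathrm{err}(h)$ and*

$$\mathrm{miss}(y\mid h_1)\le\mathrm{err}(h)\le2d(h)+\mathrm{miss}(y\mid h_1).$$

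*Proof.* Conditional independence gives $P(h_1=h_2\mid y)\le\max_aP(h_1=a\mid y)$, which proves the first inequality. The two lower bounds on $\mathrm{err}(h)$ follow from its definition.

For the last inequality, let $f$ be the best predictor of $h_1$ from $y$, and $F$ the best predictor of $y$ from $h_1$. Then $f$ is one-to-one on $\{i:F(f(i))=i\}$. Extend this restriction to a one-to-one map $\sigma$. Whenever $h_2=h_1=f(y)$ and $F(h_1)=y$, both rules equal $\sigma(y)$. ∎

Put $M=m/2$. The procedure draws a Poisson number with mean $M$ and uses that many examples. If this number exceeds $m$, it outputs an arbitrary member of $\mathcal H$. That has probability at most $e^{-m/6}$, and we may assume $e^{-m/6}\le\delta/2$, since otherwise $\alpha>1$. It therefore suffices to analyze an untruncated Poisson sample with failure probability $\delta/2$.

We now define the evidence that a pair $g$ gives against a pair $h$. The *cell* $a$ consists of the examples with $h_1=a$. Its size $n_a$ is Poisson with mean $\lambda_a=MP(h_1=a)$, and different cells are independent.

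Couple the examples in each cell consecutively, first with second, third with fourth, and so on. Let $Y_a$ count the couples whose members receive different values of $g_1$. Let $I_a$ indicate that there is a first couple and that it is one of these. Set $\phi(0)=\phi(1)=0$ and

$$\phi(j+1)=-(-L)^j\frac{(j+1)!}{(2j+1)!}\quad(j\ge1),\qquad T(h,g)=\sum_a\big(Y_a+\phi(n_a)I_a\big).$$

The terms $Y_a$ detect merges in large cells. The terms involving $\phi$ amplify the evidence from small cells by a factor of order $L$.

Let $\gamma_a=1-\sum_jP(g_1=j\mid h_1=a)^2$ be the probability that $g_1$ separates a couple in cell $a$. Define

$$G(h,g)=\sum_a\lambda_a\gamma_a,\qquad G_L(h,g)=\sum_a\lambda_a\gamma_a\min(1,L\lambda_a).$$

If $q=\max_jP(g_1=j\mid h_1=a)$, then $1-q\le\gamma_a\le2(1-q)$. Hence

$$M\,\mathrm{miss}(g_1\mid h_1)\le G(h,g)\le2M\,\mathrm{miss}(g_1\mid h_1).\tag{2}$$

**Lemma 6** *Let $B=e^{2L}$. For fixed $h,g$ and $u>0$, with probability at least $1-4e^{-u}$,*

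$$\tfrac1{40}G_L(h,g)-23Bu\ \le\ T(h,g)\ \le\ 4G(h,g)+23Bu.$$

*Proof.* Given $n_a$, the count $Y_a$ is binomial with parameters $\lfloor n_a/2\rfloor$ and $\gamma_a$. So $Ee^{Y_a}\le E(1+\gamma_a)^{n_a}=e^{\lambda_a\gamma_a}$.

If $\lambda_a\ge1$, write $n_a$ as a sum of $\lfloor\lambda_a\rfloor$ independent Poisson variables of mean one and a remainder. Each of these variables is at least two with probability more than $1/4$, and $\lfloor n_a/2\rfloor$ is at least the number that are. So

$$Ee^{-Y_a}\le(1-\gamma_a/8)^{\lfloor\lambda_a\rfloor}\le e^{-\lambda_a\gamma_a/16}.$$

By independence and Markov's inequality, with probability at least $1-2e^{-u}$,

$$\frac1{16}\sum_{\lambda_a\ge1}\lambda_a\gamma_a-u\le\sum_aY_a\le G+u.\tag{3}$$

Now let $X=\sum_a\phi(n_a)I_a$. The Taylor series of the sine gives

$$EX=\sum_a\lambda_a\gamma_ae^{-\lambda_a}\left(1-\frac{\sin\sqrt{L\lambda_a}}{\sqrt{L\lambda_a}}\right).$$

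Since $\min(1,x^2)/7\le1-(\sin x)/x\le2$, it follows that

$$\frac1{20}\sum_{\lambda_a<1}\lambda_a\gamma_a\min(1,L\lambda_a)\le EX\le2G.\tag{4}$$

We have $|\phi(j+1)|\le L^j/j!\le\sqrt B$ and $P(n_a\ge2)\le\min(\lambda_a,\lambda_a^2)$, so $\mathrm{Var}\,X\le BG_L$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|X-EX|\le\sqrt{2BG_Lu}+2\sqrt B\,u\le G_L/40+22Bu.$$

Combining this with (3) and (4) proves the lemma. ∎

Let $D(h)$ count the examples on which $h_1\ne h_2$, and put $\mathrm{pen}(h)=D(h)+B|h|$. The procedure selects a minimizer $\hat h$ of

$$\Psi(h)=\mathrm{pen}(h)+\sup_{g\in\mathcal H}\max\{0,\ T(h,g)-40\,\mathrm{pen}(g)\}.$$

The first term is an agreement objective. The second is the strongest evidence of merging, discounted by the unreliability of the pair that supplies it. A minimizer exists because $T$ is bounded on a given sample and only finitely many pairs lie below any given length.

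*Proof of Theorem 1.* Write $\eta=\mathrm{err}(c)$, $t=\ln(12/\delta)$ and $A=M\eta+B(|c|+t)$, so that $A=O(M\alpha)$. Since $D(h)$ is Poisson with mean $Md(h)$, Markov's inequality applied to $e^{\pm D(h)}$ gives

$$Md(h)/2-u\le D(h)\le2Md(h)+u$$

with probability at least $1-2e^{-u}$. Use this with $u=|h|+t$, and Lemma 6 with $u=|h|+|g|+t$. By the Kraft inequality, these bounds hold for all $h$ and $g$ with probability at least $1-\delta/2$. We work on this event.

We have $\mathrm{pen}(c)\le2A$, and $Md(g)\le2\,\mathrm{pen}(g)+2t$ for every $g$. By (1) and Lemma 5, $\mathrm{miss}(g_1\mid c_1)\le d(g)+\eta$. So (2) gives

$$T(c,g)\le8M(d(g)+\eta)+23B(|c|+|g|+t)\le39A+39\,\mathrm{pen}(g).$$

Therefore $\Psi(\hat h)\le\Psi(c)\le41A$. In particular, $\mathrm{pen}(\hat h)\le41A$ and $T(\hat h,c)\le121A$. The lower bounds on $D$ and $T$ now yield

$$Md(\hat h)=O(A),\qquad G_L(\hat h,c)=O(A).\tag{5}$$

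It remains to pass from $G_L$ to $G$. Let $f$ be the best predictor of $\hat h_1$ from $y$, and let $\sigma$ attain $\mathrm{err}(c)$. Let $K$ be the set of rare labels $i$ for which $\sigma(i)$ is a value of $c_1$, so $|K|\le\kappa$. Divide the cells of $\hat h_1$ into three kinds.

1. Cells with $L\lambda_a\ge1$ contribute at most $G_L$ to $G$.

2. Among the other cells, at most $\kappa$ belong to $f(K)$. By Cauchy–Schwarz they contribute at most $(\kappa\sum\lambda_a^2\gamma_a)^{1/2}\le\sqrt{\kappa G_L/L}$.

3. The remaining cells have total probability at most $2d(\hat h)+\eta$. To see this, first discard the events that $\hat h_1\ne f(y)$ and that $\sigma(y)$ is not a value of $c_1$. This costs at most $d(\hat h)+\eta$. Any other example in these cells has a label $i$ of probability at least $4/m$ and lies in cell $f(i)$, which has probability below $2/m$. For each such label, $P(y=i,\hat h_1=f(i))\le P(y=i,\hat h_1\ne f(i))$. The right sides sum to at most $d(\hat h)$.

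By (5), $G(\hat h,c)=O(A+\sqrt{\kappa A/L})$. Finally, Lemma 5, (1) and (2) give $\mathrm{err}(\hat h)\le2d(\hat h)+\eta+G(\hat h,c)/M$. ∎

For the upper bound in Theorem 2, give every pair length $\log_2N$ and choose $L$ so that $e^{2L}=\max\{e^2,\eta m/\ln N\}$. Then $L=\Theta(\ln(2+\eta m/\ln N))$, and the quantity $\alpha$ of Theorem 1 is $O((\eta+(\ln N)/m)\ln(2/\delta))$. Integrating over $\delta$ bounds the expected error.

For the upper bound in Theorem 4, suppose $\eta m\ge\ln N+k/\ln(2+k/\ln N)$. Then $(\ln N)/m\le\eta$ and $L=\Omega(\ln(2+k/\ln N))$. Hence $k/(Lm)=O(\eta)$, and the expected error is $O(\eta)$.

## 4 Combining Rules

The *join* of several pairs names an instance, in each view, by the tuple of names that the pairs give it. It merges no more than the best of them, and its disagreement is at most the sum of theirs. Joining all consistent pairs is analogous to the closure algorithm for positive examples (Natarajan, 1987). The optimal learner interpolates between this and selection.

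*Proof of the upper bound in Theorem 3.* We may assume $m\ge2$. For a positive integer $\ell$, proceed as follows.

1. Divide the candidates into at most $\ell$ blocks of size at most $N'=\lceil N/\ell\rceil$.
2. Discard every pair that disagrees on one of the first $\lfloor m/2\rfloor$ examples.
3. In each block with survivors, select one by applying Theorem 1 to the remaining examples, with $L=1$ and all lengths $\log_2N'$.
4. Output the join $g$ of the selected pairs.

Put $\beta'=1+\ln N'$. A given block has a survivor with $d(h)>x$ with probability at most $N'e^{-\lfloor m/2\rfloor x}$. So its largest surviving disagreement has expectation $O(\beta'/m)$, and $E\,d(g)=O(\ell\beta'/m)$.

The correct pair survives almost surely, and $\mathrm{miss}(y\mid g_1)$ is at most the error of the pair selected from its block. That error is zero if $N'=1$, and in general has expectation $O((\beta'+\sqrt{k\beta'})/m)$.

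By Lemma 5, taking $\ell=N$ gives expected error $O(N/m)$. Taking $\ell=\lceil\sqrt{k/\beta}\rceil$ gives $N/\ell\le\sqrt\beta\,e^{\beta/2}\le e^\beta$. Then $\beta'=O(\beta)$ and the expected error is $O((\beta+\sqrt{k\beta})/m)$. ∎

## 5 A Lower Bound without Noise

We first record the terms that are present in supervised learning too.

**Lemma 7** *$R(m,k,N,\eta)$ is at least $\min(\eta,1/2)$ and at least $\min(m,\lfloor\log_2N\rfloor)/(8m)$.*

*Proof.* For the first bound, use constant views and two labels, one of probability $\min(\eta,1/2)$.

For the second, put $b=\min(m,\lfloor\log_2N\rfloor)$. Let $x_1$ take each of the values $1,\ldots,b$ with probability $1/(2m)$, and be $0$ otherwise. Give $0$ the label $0$, give the other points independent random binary labels, and set $x_2=y$. There are $2^b$ candidate pairs. A rule that is wrong at $0$ has error at least $1/2$. A rule that is right at $0$ is wrong at each $i$ for which it misjudges whether $i$ and $0$ share a label. Each $i$ is unseen with probability at least $1/2$, and is then misjudged with probability $1/2$. ∎

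The remaining lower bounds use randomly chosen distributions of the following form. There are finitely many *sites* $z$. Each has an *intensity* $\lambda_z$ and its own conditionally independent distribution of triples, in which each of $x_1,y,x_2$ determines $z$. One further site consists of a single triple and has a fixed intensity $\Lambda_0\ge2m$. All candidates give it a name of its own. With $\Lambda=\Lambda_0+\sum_z\lambda_z$, the overall distribution chooses site $z$ with probability $\lambda_z/\Lambda$.

We draw a Poisson number of examples from each site, with mean equal to its intensity. The learner receives the first $m$ of them in random order. If there are fewer than $m$, we output a fixed candidate. Given the distribution, this has probability at most $e^{-\Lambda/8}$.

Call the outcome *bad* if there are too few examples or if the distribution violates the promise. Define the *cost* to be $\Lambda$ times the error of the output. When there are enough examples the learner's input is i.i.d., so a learner with worst-case expected error $\bar R$ satisfies

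$$\bar R\cdot E\Lambda\ \ge\ E[\,\text{cost}\,;\ \text{not bad}\,].\tag{6}$$

In our distributions $x_1$ determines $y$. We bound the cost site by site using one observation. If two instances have different labels and the same name, or the same label and different names, then at least one of them is wrong under every $\sigma$.

**Lemma 8** *Suppose that an integer $n\le k/4$ and a real $r$ satisfy $1\le r\le\min(m,n/24)$ and*

$$96r^2/n+\ln4\le\ln(Nr/n).\tag{7}$$

*Then $R(m,k,N,0)\ge r/(5100m)$.*

*Proof.* Put $\lambda=r/n$, $\theta=\min(1/2,m/n)$, $\rho=12\lambda^2/\theta$ and $\Lambda_0=100m$. Then $\lambda\le\min(\theta,1/24)$ and $\rho\le1/2$.

There are $n$ sites. In either view an instance is $(z,w)$ with $w\in\{0,1\}^N$, and candidate $j$ names it $(z,w_j)$. Choose $J$ uniformly from $\{1,\ldots,N\}$. Independently at each site, make the following independent choices.

- The site is *heavy*, with intensity $1$, with probability $\theta$. Otherwise it is *light*, with intensity $\lambda$.
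- The site has a uniformly random base string in $\{0,1\}^N$.
- Each coordinate other than $J$ is *noisy* at the site with probability $\rho$.

To generate an example, copy the base string into both views. Replace each noisy coordinate by a fresh random bit, independently in the two views. At a light site, also replace coordinate $J$ by a fresh random bit common to both views. The label is $(z,w_J)$. The views are conditionally independent, there are at most $2n+1\le k$ labels, and candidate $J$ has error zero.

We first show that the sample says little about $J$. Let $P_J$ be its law given $J$, averaged over the other choices. Let $Q$ be the law with the same distribution of counts in which every coordinate is treated like the coordinates other than $J$.

Consider a site with $t\ge1$ examples. Given $t$, the coordinates are independent under both laws, and only the $2t$ bits in coordinate $J$ are distributed differently. Each of the two constant patterns has probability at most $1/2$ under $P_J$ and at least $(1-\rho)/2$ under $Q$. Under $P_J$, any other pattern requires $t\ge2$ and a light site. Since $P(\text{light}\mid t)\le e\lambda^t/\theta$, its likelihood ratio is at most

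$$\frac{(e\lambda^t/\theta)\,2^{-t}}{\rho\,4^{-t}}=\frac{e(2\lambda)^t}{12\lambda^2}<1.$$

So each nonempty site has likelihood ratio at most $1/(1-\rho)$, and

$$\mathrm{KL}(P_J\,\|\,Q)\le n(\theta+\lambda)\ln\frac1{1-\rho}\le4n\theta\rho=48r^2/n.$$

Now fix a site $z$. Let $g_1$ be the first-view rule output when the examples from $z$ are deleted from the Poisson sample. Let $\mathcal J$ be the set of coordinates whose flip changes $g_1(z,w)$ for at least half of all strings $w$.

Consider the event that $J\in\mathcal J$ and $|\mathcal J|\le1/\lambda$. If the sample were drawn from $Q$ independently of $J$, this event would have probability at most $1/(N\lambda)$. By the data-processing inequality for KL divergence and (7), its actual probability is at most

$$\frac{48r^2/n+\ln2}{\ln(N\lambda)}\le\frac12.\tag{8}$$

When $z$ is unseen, $g_1$ is the actual output. The random choices made at $z$ are independent of $g_1$ given $J$, and averaging over the base string makes $w$ uniform. This gives two sources of cost.

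With probability at least $1/(2e)$, the site is light and unseen. Flipping coordinate $J$ then preserves the distribution of $w$ and changes the label. If $J\notin\mathcal J$, the expected error within the site is at least $1/4$.

With probability $\theta/e$, the site is heavy and unseen. If $|\mathcal J|>1/\lambda$, some coordinate in $\mathcal J$ is noisy with probability at least $1-e^{-\rho/(2\lambda)}\ge\lambda/(2\theta)$. Flipping that coordinate preserves both the distribution of $w$ and the label. So the expected error within the site is again at least $1/4$.

The expected cost of the site is therefore at least

$$\frac{\lambda}{8e}\Big(P(J\notin\mathcal J)+P(|\mathcal J|>1/\lambda)\Big),$$

which is at least $\lambda/(16e)$ by (8). The total expected cost is at least $r/(16e)$. Bad outcomes account for at most $E[\Lambda e^{-\Lambda/8}]<1/2000$ of it, leaving at least $r/50$. Since $E\Lambda\le102m$, the lemma follows from (6). ∎

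*Proof of the lower bound in Theorem 3.* If $\beta>k$, then $\beta+\sqrt{k\beta}=O(\ln N)$ and Lemma 7 suffices. Otherwise put $r=\epsilon\min\{m,N,\sqrt{k\beta}\}$ for a small absolute constant $\epsilon$. Lemma 7 also suffices if $r<1$, so assume $1\le r\le\epsilon k$. We apply Lemma 8 with $n=\lfloor\min(25r^2,k/4)\rfloor$.

If $25r^2\le k/4$, then $n\ge24r^2\ge24r$ and $Nr/n\ge1/(25\epsilon)$. So (7) holds for small $\epsilon$.

If $25r^2>k/4$, then $n\ge k/5\ge24r$ and $\beta>1/(100\epsilon^2)$. The left side of (7) is at most $480\epsilon^2\beta+\ln4$. The right side is at least $\ln(0.4N/\sqrt k)\ge\beta/2-2$. Again (7) holds for small $\epsilon$. ∎

## 6 The Effect of Noise

When the best candidate may err, a small amount of merging can imitate a large amount. We now use sites whose two views are $(z,w_1)$ and $(z,w_2)$ for single bits $w_1,w_2$. There are three kinds.

- At a *fixed* site, both bits equal a random bit chosen once for the site. The label is $z$.
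- At a *shared* site, both bits equal a fresh random bit in each example. The label is $(z,w_1)$.
- At a *noisy* site, the two bits are fresh and independent. The label is $z$.

**Lemma 9** *Let $L\ge2$ be an integer, $0<\lambda\le1/(100L)$ and $0\le p\le1/4$. There are two distributions $\Pi_0,\Pi_1$ on the intensity and kind of a site with the following properties.*

*(a) Under both, the site is noisy with probability $p$, and then has intensity $\lambda$. Under $\Pi_1$, with probability $1/4$ it is shared and has intensity $\lambda$.*

*(b) Under both, $E\lambda_z\le\lambda$ and $E\lambda_z^2\le3\lambda^2$. Under $\Pi_0$, $E[\lambda_z;\text{shared}]\le25L\lambda^2$.*

*(c) The two laws of the site's Poisson sample are within total variation distance $3\lambda^22^{-L}$.*

*Proof.* Let $\xi_0<\cdots<\xi_L$ be the extremal points of the Chebyshev polynomial $T_L$, rescaled to $[1/(11L),L/11]$. Lagrange interpolation gives weights $\omega_i$ such that

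$$W(q)=q(\lambda)-\sum_i\omega_iq(\xi_i)$$

vanishes on polynomials of degree at most $L$. The weights alternate in sign because $\lambda<\xi_0$. Applying $W$ to the rescaled Chebyshev polynomial therefore shows that

$$\sum_i|\omega_i|\le T_L\left(\frac{L^2+1}{L^2-1}\right)\le\left(\frac{L+1}{L-1}\right)^L\le9.$$

Define $\Pi_1$ to have the two atoms described in (a). In addition, with probability $|\omega_i|\lambda^2/(4\xi_i^2)$ the site has intensity $\xi_i$, and is shared if $\omega_i<0$ and fixed otherwise. These additional probabilities sum to less than $1/4$. All remaining probability goes to fixed sites of intensity zero. Obtain $\Pi_0$ by exchanging "shared" and "fixed".

The atoms at the $\xi_i$ contribute at most $25L\lambda^2\le\lambda/4$ to $E\lambda_z$ and at most $9\lambda^2/4$ to $E\lambda_z^2$. This gives (b).

Shared and fixed sites generate the same law on samples of size at most one. So the distance in (c) is at most

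$$\frac{\lambda^2}4\sum_{t\ge2}\frac{|W(x^{t-2}e^{-x})|}{t!}.$$

Expand $e^{-x}$. We have $W(x^j)=0$ for $j\le L$ and $|W(x^j)|\le10(L/11)^j$ otherwise. The distance is thus at most

$$\frac{10\lambda^2}4\sum_{j>L}\frac{(2L/11)^j}{j!}\le\frac{10\lambda^2}4\sum_{j>L}\left(\frac{2e}{11}\right)^j\le3\lambda^22^{-L}.\qquad∎$$

Both remaining proofs use the same layout. For an integer $\ell\ge2$, take $b=\lfloor\log_\ell N\rfloor$ blocks. Each block has $\ell$ groups of $n=\lfloor k/(3b\ell)\rfloor$ sites, so there are at most $k$ labels. In each block, one uniformly random group is *special*. Sites are drawn independently, from $\Pi_1$ in special groups and from $\Pi_0$ elsewhere.

A candidate chooses one group per block. It names an instance $(z,w)$ in the chosen groups and $z$ elsewhere. There are $\ell^b\le N$ candidates.

The candidate that chooses the special groups errs only at noisy sites in those groups and shared sites in the others. Let $V$ be the total intensity of these sites. The promise holds whenever $V\le\eta\Lambda_0$. With $r=bn\lambda$, Lemma 9 gives

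$$EV\le r(p+25\ell L\lambda),\qquad\mathrm{Var}\,V\le3b\ell n\lambda^2,\qquad E\Lambda\le\Lambda_0+\ell r.\tag{9}$$

Moving the special group of one block changes the law of the sample by at most $\tau=6n\lambda^22^{-L}$ in total variation.

*Proof of the lower bound in Theorem 4.* Fix an integer $\ell>80C$, and set $N_0=\ell$ and $\eta_0=\ell^{-2}$. Constants in this proof may depend on $\ell$. Lemma 7 shows that $m=\Omega((\ln N)/\eta)$ is necessary. This finishes the proof if $n$ is bounded, since then $k=O(\ln N)$. So assume that $n$ is large, and take

$$L=\lceil\log_2n\rceil,\qquad\lambda=\frac1{100\ell^2L},\qquad p=\frac1{4\ell},\qquad\Lambda_0=\frac r{\ell\eta}.$$

Then $r=\Omega(k/\ln(2+k/\ln N))$. It suffices to show that $R>C\eta$ whenever $m\le\Lambda_0/2$.

By (9), $EV\le r/(2\ell)$, and Chebyshev's inequality gives $P(V>\eta\Lambda_0)\le12\ell^3/(bn)$. Also $\Lambda_0\ge\ell r$, which tends to infinity with $n$. Hence $P(\text{bad})\le1/(100\ell)$ for large $n$.

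Say that the output *cuts* $z$ if its first rule gives different names to $(z,0)$ and $(z,1)$. Let $Z$ be $\lambda/2$ times the number of sites of intensity $\lambda$ that are shared and uncut, or noisy and cut. The cost is at least $Z$, and $Z\le\ell r/2$ always.

Fix $z$ and delete its examples from the sample. Let $q_1$ be the probability that $z$ is then uncut, given that its group is special. Let $q_0$ be the probability that it is cut, given that its group is not special. We have $q_0+q_1\ge1-\tau\ge1/2$. Counting only outcomes in which $z$ is unseen, its contribution to $EZ$ is at least

$$\frac\lambda2e^{-\lambda}\left(\frac{q_1}{4\ell}+\Big(1-\frac1\ell\Big)pq_0\right)\ge\frac\lambda{33\ell}.$$

Thus $E[Z;\text{not bad}]\ge r/33-r/200\ge r/40$. Since $E\Lambda\le2\Lambda_0$, inequality (6) gives $R\ge\ell\eta/80>C\eta$. ∎

*Proof of the lower bound in Theorem 2.* Take $\ell=2$, $p=0$ and $\Lambda_0=100m$. Write $\nu=\eta m$ and $L=\lceil\log_2(4+\nu/b)\rceil$. Lemma 7 suffices unless $k$ exceeds $(\nu+b)L$ by a large constant factor, so assume that it does. Then $n$ is large and $bn\ge k/7$. For a small absolute constant $\epsilon$, choose $\lambda$ so that

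$$r=bn\lambda=\epsilon\min\left\{m,\sqrt{k(\nu+b)/L}\right\}.$$

It follows that $\lambda\le7\epsilon/L$ and $bn\lambda^2\le7\epsilon^2(\nu+b)/L$.

If $\nu\ge b$, then $\tau\le42\epsilon^2$, and (9) gives $EV\le700\epsilon^2\nu$. If $\nu<b$, change the intensities $\xi_i$ in Lemma 9 to zero. Then $V=0$. A site now has two or more examples with probability at most $\lambda^2$, so moving a special group changes the sample law by at most $2n\lambda^2\le28\epsilon^2$. In either case, for small $\epsilon$, we have $P(\text{bad})\le1/10$, and the learner chooses the wrong group in any given block with probability at least $2/5$.

With probability at least $9/10$, the special group of that block has at least $n/8$ shared sites of intensity $\lambda$. Each of them costs at least $\lambda/2$ if the wrong group is chosen. So with probability at least $1/5$, the outcome is not bad and the block costs at least $n\lambda/16$. Summing over blocks and using (6) gives $102m\,R_{\rm sel}\ge r/80$. Together with Lemma 7, this proves the theorem. ∎

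## 7 Future Directions

We have found the optimal rate for selecting a pair of rules at every noise level. For learners that may combine rules, we have found the optimal rate without noise and the optimal sample size for coming within a constant factor of the noise level. Their optimal rate for target errors far above a positive $\eta$ remains open. Our procedures also search all of $\mathcal H$, and we make no claim of computational efficiency. It would be useful to know whether a greedy algorithm, alternately improving $h$ and looking for a pair $g$ that exposes its merges, can achieve similar bounds.

**Literature cited**

Abney, S. (2002) Bootstrapping. *ACL*.

Alon, N., Avdiukhin, D., Elboim, D., Fischer, O. & Yaroslavtsev, G. (2024) Optimal sample complexity of contrastive learning. *ICLR*.

Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O. & Saunshi, N. (2019) A theoretical analysis of contrastive unsupervised representation learning. *ICML*.

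Awasthi, P., Dikkala, N. & Kamath, P. (2022) Do more negative samples necessarily hurt in contrastive learning? *ICML*.

Balcan, M.-F. & Blum, A. (2010) A discriminative model for semi-supervised learning. *J. ACM*, 57(3).

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. & White, P. (2000) Testing that distributions are close. *FOCS*.

Blum, A. & Mitchell, T. (1998) Combining labeled and unlabeled data with co-training. *COLT*.

Blumer, A., Ehrenfeucht, A., Haussler, D. & Warmuth, M. (1987) Occam's razor. *Inform. Process. Lett.*, 24:377-380.

Canonne, C., Jain, A., Kamath, G. & Li, J. (2022) The price of tolerance in distribution testing. *COLT*.

Collins, M. & Singer, Y. (1999) Unsupervised models for named entity classification. *EMNLP*.

Dasgupta, S., Littman, M. & McAllester, D. (2001) PAC generalization bounds for co-training. *NIPS*.

Goldenshluger, A. & Lepski, O. (2011) Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39:1608-1632.

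McAllester, D. & Stratos, K. (2020) Formal limitations on the measurement of mutual information. *AISTATS*.

Natarajan, B. (1987) On learning Boolean functions. *STOC*.

Orlitsky, A., Suresh, A. & Wu, Y. (2016) Optimal prediction of the number of unseen species. *PNAS*, 113:13283-13288.

Valiant, G. & Valiant, P. (2011) Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Wu, Y. & Yang, P. (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857-883.
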